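# Unconstrained Maximum Likelihood in Poisson Regression with Continuous Orthogonal Wavelets: Existence Threshold and Sharp Oracle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum likelihood estimator of a bounded Poisson log-intensity on the $d$-dimensional torus. The model has dimension $D$ and is generated by a compactly supported, Hölder continuous, orthonormal scaling function. The design is continuous, or is a regular grid finer than the model by at least a fixed factor, and the expected number of counts is of order $t$. With Haar functions or splines, the estimator needs $t$ of order $D\log D$ merely to exist. We show that this obstruction disappears for the wavelets above. For $d=1$ the existence threshold is $t\asymp D^{1-1/q}$, where $q$ is an integer attached to the wavelet. For the four-tap Daubechies wavelet and a continuous design, one count suffices. When $D/t\to0$, the Kullback-Leibler risk outside an event of probability at most $e^{-ct}$ equals the approximation error plus $D/(2t)$, up to a factor $1+O(\sqrt{D/t})$. Outside a similar event, Akaike's criterion satisfies an oracle inequality with constant $1+\varepsilon$ over the nested models of dimension up to $c\varepsilon^2t$. If $t/D$ is any fixed positive number, this risk stays bounded when $d\ge2$. When $d=1$, the design is continuous and the wavelet has at least three vanishing moments, the loss diverges if that number is small.

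**Keywords and phrases:** Akaike's criterion, existence of the maximum likelihood estimator, Harnack inequality, Kullback-Leibler risk, oracle inequality, Poisson regression, wavelets.

## 1 Introduction

A natural way to smooth count data is to expand the logarithm of the mean in a wavelet basis and to maximize the likelihood. With a local basis this raises a familiar difficulty: where no count has been observed, the likelihood pushes the estimator towards $-\infty$. Theory avoids it by bounding the estimator, or by keeping the model so coarse that no cell is empty. We prove that for continuous orthogonal wavelets neither precaution is needed.

Let $\pi$ be the uniform probability on the grid of mesh $2^{-J}$ in the torus $[0,1)^d$, or the Lebesgue measure, in which case we put $J=\infty$. We observe a Poisson process $N$ with mean measure $te^f\pi$, where $t>0$ is known. For finite $J$, this means that we observe independent Poisson variables of means $(t/n)e^{f(x_i)}$ at the $n=2^{Jd}$ grid points. The usual regression model is the case $t=n$. The contrast and the Kullback-Leibler loss are

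$$\gamma(h)=\int e^h\,d\pi-\frac1t\int h\,dN,\qquad K(f,h)=\int e^f\kappa(h-f)\,d\pi,\qquad \kappa(x)=e^x-1-x .$$

Let $V_j$ be the periodic wavelet space of level $j$, of dimension $D_j=2^{jd}$. When they exist, we set

$$\hat f_j=\arg\min_{h\in V_j}\gamma(h),\qquad \bar f_j=\arg\min_{h\in V_j}K(f,h).$$

Our starting point is (Leblanc & Letué 2006), where $d=1$ and $t=n$. Their aim is a selected estimator whose risk is comparable to the smallest risk in the collection. They prove an oracle inequality on an event of probability $1-O(n^{-2})$, under four restrictions: the estimators are bounded by a known constant $B$, the penalty contains a factor exponential in $B$, the dimensions are below $\sqrt n$, and the basis is orthonormal on the design, as Haar's is. Their experiments include Symmlets, drop the exponential factor and use all levels.

The bound $\sqrt n$ also appears in the theory of exponential sieves of (Stone 1990) and (Barron & Sheu 1991). Wavelet versions of that theory are in (Koo & Kim 1996) and (Antoniadis & Bigot 2006). Model selection for piecewise polynomials is studied in (Castellan 2003), and sharp Kullback-Leibler oracle inequalities for histograms are given in (Saumard & Navarro 2018). In histogram and spline models, empty cells stop maximum likelihood at dimensions of order $t/\log t$ (Proposition 4.1). Bounds in the weaker Hellinger loss, for other estimators and with logarithmic factors, are in (Kolaczyk & Nowak 2004) and (Baraud & Chen 2020). For Gaussian designs, existence requires a sample size proportional to the dimension; see (Candès & Sur 2020) for logistic regression and (Lerasle & Roche 2026) for Poisson regression.

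We assume that $f$ is bounded, that the scaling function is orthonormal, compactly supported and Hölder continuous, and that $J-j$ exceeds a constant. We obtain the following results.

1. **Existence.** The estimator exists with far fewer counts than parameters. For $d=1$ the threshold is $t\asymp D_j^{1-1/q}$. For the Daubechies wavelets and Symmlets with $r\ge2$ vanishing moments, $r/2\le q\le r$.
2. **Risk.** Outside an exponentially unlikely event, the classical formula $K(f,\bar f_j)+D_j/(2t)$ gives the risk to first order as soon as $D_j=o(t)$. It is therefore valid whenever it predicts consistency.
3. **Selection.** Over the same range of levels and outside such an event, the penalty $D_j/t$ gives an oracle inequality with leading constant tending to one.
4. **Low counts.** When $t/D_j$ is fixed, this risk is bounded if $d\ge2$, and also if $d=1$ and the ratio is large. For $d=1$, a continuous design and $r\ge3$, the loss diverges when the ratio is small.

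The reason is orthogonality. The first and last unit pieces of the scaling function are orthogonal, so one of them changes sign. A function of $V_j$ therefore cannot become very negative in the next cell, on that side, without also becoming positive there. This is a one-sided Harnack inequality. We combine it with a weighted energy estimate for the likelihood equations, which bounds $\hat f_j$ locally without any uniform closeness to $\bar f_j$. The use of a random radius in such an estimate is borrowed from stochastic homogenization; see (Bella, Fehrman & Otto 2018).

Section 2 presents the wavelet properties that we need. Section 3 states the existence theorem, the risk formula and the oracle inequality, and Section 4 gives lower bounds. The proofs are in Section 5, and the technical lemmas are proved in the Appendix.

## 2 Wavelets and positivity

### 2.1 Orthogonal wavelets

**Assumption 1.** *The function $\varphi$ is the real scaling function of a dyadic orthonormal multiresolution analysis of $L_2(\mathbb R)$. It is compactly supported and Hölder continuous of some order $\alpha\in(0,1]$.*

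This covers the Daubechies wavelets other than Haar's, the Symmlets and the Coiflets. We use the following standard facts (Daubechies 1992). After an integer shift and a choice of sign,

$$\varphi(x)=\sum_{k=0}^La_k\varphi(2x-k),\qquad a_0a_L\ne0,\qquad \sum_k\varphi(x-k)=1 ,$$

and $[0,L]$ is the smallest closed interval containing the support of $\varphi$. Continuity excludes the Haar case $L=1$. The wavelet $\psi$ is a combination of $L+1$ consecutive functions $\varphi(2\cdot-k)$. We denote by $r$ its number of vanishing moments.

Let $\mathcal V$ be the space of all series $\sum_kc_k\varphi(\cdot-k)$, and let $\Pi F=\sum_k\langle F,\varphi(\cdot-k)\rangle\varphi(\cdot-k)$. The operator $\Pi$ reproduces $\mathcal V$, which contains the polynomials of degree less than $r$. The value $\Pi F(x)$ depends only on $F$ on $[x-L,x+L]$, and

$$|\Pi F(x)-F(x)|\le C\sup_{|y-x|\le L}|F(y)-F(x)|. \tag{2.1}$$

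### 2.2 Pinning sets

Let $\mathcal E$ be the space of restrictions to $[0,1]$ of the elements of $\mathcal V$. We call a finite set $X\subset[0,1]$ *pinning* if the only nonnegative element of $\mathcal E$ vanishing on $X$ is zero. We denote by $q$ the smallest cardinality of a pinning set.

**Lemma 2.1.** *Let Assumption 1 hold.*

*(i) If $\sum_kc_k\varphi(\cdot-k)$ vanishes on a nonempty open subinterval of $[0,1]$, then $c_{1-L}=\dots=c_0=0$.*

*(ii) The function $\varphi$ takes both signs on $[0,1]$ or on $[L-1,L]$.*

*(iii) We have $\lceil r/2\rceil\le q\le (L+1)/2$.*

*(iv) For the four-tap Daubechies function ($r=2$, $L=3$), the set $\{x\}$ is pinning for almost every $x$. In particular $q=1$.*

Part (i) is the local linear independence of (Lemarié & Malgouyres 1991); we include a short proof. For the Daubechies wavelets and the Symmlets, $L=2r-1$, so that $q\le r$.

### 2.3 Notations and wavelet properties

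At a given level $j$ we write $T=2^j$, $D=T^d$ and $\lambda=t/D$, and we dilate the torus by the factor $T$. It is then the union of $D$ half-open unit cells $Q$. We identify each cell with its lower corner in $(\mathbb Z/T\mathbb Z)^d$, and $|Q-Q'|$ is the periodic $\ell_1$ distance. Let $P$ be the image of $D\pi$. Each cell has $P$-measure one, and $N$ has mean measure $\lambda e^fP$.

In these units, $V_j$ consists of the functions $h=\sum_{k\in\mathbb Z^d}c_k\varphi_k$ with $T$-periodic coefficients, where $\varphi_k(x)=\prod_i\varphi(x_i-k_i)$. On $Q$, only the coefficients $c_{Q-l}$ with $l\in\{0,\dots,L-1\}^d$ matter. We write $\|h\|_Q=\sup_Q|h|$, and $h_+,h_-\ge0$ for the positive and negative parts of $h$. The coordinate vectors are $e_1,\dots,e_d$, and $p=q^d$.

**Property 1.** *There exist an integer $s_0$, constants $C,\Gamma\ge1$, a sign $\sigma\in\{-1,1\}$ and disjoint dyadic cubes $U_1,\dots,U_p\subset[0,1)^d$ with a common side at least $2^{-s_0}$, all depending only on $\varphi$ and $d$, such that the following holds for $0\le j\le J-s_0$, $h\in V_j$ and every cell $Q$.*

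*(a) The quantities $\|h\|_Q$, $\int_Q|h|\,dP$ and $\max_l|c_{Q-l}|$ are within a factor $C$ of each other. On the closure of $Q$, $|h(x)-h(y)|\le C\|h\|_Q|x-y|^\alpha$.*

*(b) (Harnack inequality) For $1\le i\le d$,*
$$\int_{Q+\sigma e_i}|h|\,dP\le\Gamma\Big(\int_Q|h|\,dP+\int_{Q+\sigma e_i}h_+\,dP\Big).$$

*(c) We have $\displaystyle\|h\|_Q\le C\Big(\int_Qh_+\,dP+\sum_{i=1}^p\inf_{Q+U_i}h_-\Big)$.*

## 3 Wavelet model selection

**Assumption 2.** *The function $f$ is measurable and $|f|\le B$. Only levels $0\le j\le J-s_0$ are considered.*

The estimators $\hat f_j$ do not use $B$. From now on, $c$ and $C$ denote positive constants depending only on $\varphi$, $d$, $B$, and on the number $\lambda_0$ below when it is involved.

### 3.1 Existence of the estimator

**Theorem 3.1.** *Let Assumptions 1 and 2 hold.*

*(i) In any dimension $d$,*
$$\mathbb P(\hat f_j\text{ does not exist})\le\exp\big(-cD\min(\lambda,\lambda^{p})\big).$$

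*(ii) If $d=1$ and $D\ge C$, then $\mathbb P(\hat f_j\text{ exists})\le CD\lambda^q$.*

*Hence, for $d=1$ and $j\to\infty$,*
$$\mathbb P(\hat f_j\text{ exists})\longrightarrow\begin{cases}1&\text{if } t/D^{1-1/q}\to\infty,\\ 0&\text{if } t/D^{1-1/q}\to0.\end{cases}$$

*(iii) For the four-tap Daubechies function and $J=\infty$, whatever $d$ and $j$, almost surely $\hat f_j$ exists if and only if $N$ has at least one point.*

For instance, with $d=1$ and the Symmlet with four vanishing moments used in (Leblanc & Letué 2006), it is enough that $t/D^{3/4}\to\infty$.

### 3.2 Risk on a given model

**Assumption 3.** *We have $t/D_j\ge\lambda_0$. If $d\ge2$, $\lambda_0$ is an arbitrary positive number. If $d=1$, $\lambda_0=C_\varphi e^B$, where $C_\varphi$ is a sufficiently large constant depending only on $\varphi$.*

We shall see that $\bar f_j$ always exists and is bounded uniformly in $j$. Put

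$$\mathcal R_j=K(f,\bar f_j)+\frac{D_j}{2t}.$$

**Theorem 3.2.** *Let Assumptions 1, 2 and 3 hold. There is an event $\Omega_j$ with $\mathbb P(\Omega_j^c)\le e^{-ct}$ on which $\hat f_j$ exists, and*

$$\mathbb E\big(K(f,\hat f_j)\mathbb 1_{\Omega_j}\big)\le K(f,\bar f_j)+C\frac{D_j}t, \tag{3.1}$$

$$\Big|\mathbb E\big(K(f,\hat f_j)\mathbb 1_{\Omega_j}\big)-\mathcal R_j\Big|\le C\sqrt{\frac{D_j}t}\;\mathcal R_j. \tag{3.2}$$

An exceptional event of this exponential order is unavoidable, since $N=0$ with probability at least $\exp(-e^Bt)$. In the usual regression model $t=n$, the theorem covers all dimensions $D_j\le cn$.

### 3.3 Oracle inequality

For $\Lambda\ge1$, let $\mathcal J=\{0\le j\le J-s_0:\ D_j\le t/\Lambda\}$, which we assume nonempty. We select the level by the criterion of (Akaike 1973):

$$\hat\jmath\in\arg\min_{j\in\mathcal J}\Big(\gamma(\hat f_j)+\frac{D_j}t\Big).$$

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, let $0<\varepsilon\le1$ and let $\Lambda\ge C\varepsilon^{-2}$. There are an event $\Omega$ with $\mathbb P(\Omega^c)\le Ce^{-ct}$ and a random variable $S\ge0$ with $\mathbb E S\le C\varepsilon^{-3}$ such that, on $\Omega$, all the $\hat f_j$ with $j\in\mathcal J$ exist and*

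$$K(f,\hat f_{\hat\jmath})\le(1+\varepsilon)\min_{j\in\mathcal J}K(f,\hat f_j)+\frac St .$$

*In particular,*

$$\mathbb E\big(K(f,\hat f_{\hat\jmath})\mathbb 1_\Omega\big)\le(1+\varepsilon)\min_{j\in\mathcal J}\mathbb E\big(K(f,\hat f_j)\mathbb 1_\Omega\big)+\frac{C}{\varepsilon^3t}.$$

If $\Lambda$ tends to infinity with $t$, however slowly, the procedure needs no knowledge of $B$, and the theorem eventually applies for every fixed $B$ and $\varepsilon$.

## 4 Lower bounds

The existence statements above fail for the classical local bases. This is the usual coupon collector argument.

**Proposition 4.1.** *Let $|f|\le B$ and $j\le J$. Replace $V_j$ by the periodic tensor product splines of a fixed degree $k\ge0$ with knots in $2^{-j}\mathbb Z$; degree zero is the Haar case. If $j\to\infty$ and $t\le\frac12e^{-B}(k+1)^{-d}D\log D$, the probability that $\hat f_j$ exists tends to zero.*

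The next result shows that the distinction between $d=1$ and $d\ge2$ in Assumption 3 cannot be removed.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, with $d=1$, $J=\infty$ and $r\ge3$. There is $\lambda_1>0$, depending only on $\varphi$ and $B$, such that if $t=\lambda D_j$ for a fixed $\lambda\in(0,\lambda_1]$, then*
$$\mathbb P\big(\hat f_j\text{ exists and }K(f,\hat f_j)\ge D_j\big)\longrightarrow1\qquad(j\to\infty).$$

For $d\ge2$, by contrast, (3.1) bounds the risk uniformly in $j$ for every fixed $\lambda>0$.

We do not locate the transition between $\lambda_1$ and $\lambda_0$, and we do not compute $q$ when $r\ge3$. Boundary-corrected wavelets and non-nested collections are not treated.

## 5 Proofs

We work in the units of Section 2.3, and omit the index $j$ when it is fixed. For a random variable $X$, we write $\|X\|_4=(\mathbb EX^4)^{1/4}$.

Put $\theta=e^{-B}\mathrm{vol}(U_1)/2$. Given a finite measure $\nu$ carried by the support of $P$, we call a cell $Q$ *good* if $\nu(Q+U_i)\ge\theta$ for all $i$. Let $\Omega_j$ be the event that at least one cell is good for $\nu=N/\lambda$.

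### 5.1 Proof of the oracle inequality given in Theorem 3.3

The proof rests on three propositions, which are proved in Section 5.3.

**Proposition 5.1.** *Under Assumptions 1 and 2, $\bar f$ exists and $\sup|\bar f|\le C$. The estimator $\hat f$ exists on $\Omega_j$, and $\mathbb P(\Omega_j^c)\le\exp(-cD\min(\lambda,\lambda^p))$.*

Put $\bar P=e^{\bar f}P$, $\Delta=\hat f-\bar f$ and $Z(g)=\int g\,dN-\lambda\int ge^f\,dP$. The likelihood equations (6.1) for $\hat f$ and $\bar f$ give

$$K(f,\hat f)=K(f,\bar f)+K(\bar f,\hat f),\qquad \lambda\int g(e^\Delta-1)\,d\bar P=Z(g)\quad(g\in V_j). \tag{5.1}$$

Define $u\in V_j$ by the linearized equations $\lambda\int gu\,d\bar P=Z(g)$ for $g\in V_j$, and let $\chi^2=\lambda\int u^2\,d\bar P$.

**Proposition 5.2.** *Under Assumptions 1, 2 and 3,*
$$\mathbb E\chi^2\le CD,\qquad|\mathbb E\chi^2-D|\le C\lambda^{-1/2}t\mathcal R_j,\qquad\|\chi^2-\mathbb E\chi^2\|_4\le C\sqrt D.$$

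**Proposition 5.3.** *Under Assumptions 1, 2 and 3, there is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le CD$ and $\|\Xi-\mathbb E\Xi\|_4\le C\sqrt D$ such that, on $\Omega_j$,*
$$|tK(\bar f,\hat f)-\chi^2/2|+|Z(\Delta)-\chi^2|\le C\lambda^{-1/2}\,\Xi .$$

We now prove the theorem. Take $\lambda_0=1$ if $d\ge2$. By enlarging the constant in the condition on $\Lambda$, we may assume $\Lambda\ge\lambda_0$. Let $\Omega=\bigcap_{j\in\mathcal J}\Omega_j$. There are at most $1+\log_2t$ levels, and each $\Omega_j^c$ has probability at most $e^{-ct}$. This gives the bound on $\mathbb P(\Omega^c)$.

On $\Omega$, put $\mathcal L_j=tK(f,\hat f_j)$ and $\mathcal C_j=t\gamma(\hat f_j)+D_j-t\gamma(f)$, so that $\hat\jmath$ minimizes $\mathcal C_j$. Since $t\gamma(h)-t\gamma(f)=tK(f,h)-Z(h-f)$,

$$\mathcal C_j-\mathcal L_j=D_j-Z(\Delta_j)-Z(\bar f_j-f),\qquad \mathcal L_j-t\mathcal R_j=tK(\bar f_j,\hat f_j)-D_j/2 .$$

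By Propositions 5.2 and 5.3, both differences are at most $C\Lambda^{-1/2}t\mathcal R_j+X_j$ in absolute value, where

$$X_j=C|\Xi_j-\mathbb E\Xi_j|+|\chi_j^2-\mathbb E\chi_j^2|+|Z(\bar f_j-f)| .$$

The function $g=\bar f_j-f$ is bounded by $C$, so $\lambda\int g^2e^fdP\le CtK(f,\bar f_j)$. Since $t\mathcal R_j\ge1/2$,

$$\mathbb EZ(g)^4=\lambda\int g^4e^fdP+3\Big(\lambda\int g^2e^fdP\Big)^2\le C(t\mathcal R_j)^2 .$$

Hence $\mathbb EX_j^4\le C(t\mathcal R_j)^2$. Let $\delta=\varepsilon/16$ and $S_0=\sum_{j\in\mathcal J}(X_j-\delta t\mathcal R_j)_+$. Then

$$\mathbb ES_0\le\sum_j\frac{\mathbb EX_j^4}{(\delta t\mathcal R_j)^3}\le\frac C{\delta^3}\sum_j\frac1{D_j}\le\frac C{\delta^{3}} .$$

The condition on $\Lambda$ ensures that both differences are at most $2\delta t\mathcal R_j+S_0$ in absolute value. The bound on the second gives $t\mathcal R_j\le2(\mathcal L_j+S_0)$. The bound on the first then gives $|\mathcal C_j-\mathcal L_j|\le4\delta\mathcal L_j+2S_0$. Therefore, for every $j\in\mathcal J$,

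$$(1-4\delta)\mathcal L_{\hat\jmath}\le\mathcal C_{\hat\jmath}+2S_0\le\mathcal C_j+2S_0\le(1+4\delta)\mathcal L_j+4S_0 .$$

The theorem follows with $S=6S_0$. □

### 5.2 Proof of Theorem 3.2

Proposition 5.1 gives existence and the bound on $\mathbb P(\Omega_j^c)$. Let $Y=tK(f,\bar f)+\chi^2/2$. By (5.1) and Proposition 5.3,

$$\mathbb E\big(|tK(f,\hat f)-Y|\mathbb 1_{\Omega_j}\big)\le C\lambda^{-1/2}D .$$

Together with $\mathbb E\chi^2\le CD$, this proves (3.1). By Proposition 5.2, $|\mathbb EY-t\mathcal R_j|\le C\lambda^{-1/2}t\mathcal R_j$ and $\|Y\|_4\le Ct\mathcal R_j$. As $t\ge\lambda$, the Cauchy-Schwarz inequality gives $\mathbb E(Y\mathbb 1_{\Omega_j^c})\le Ct\mathcal R_je^{-c\lambda}$. This proves (3.2). □

### 5.3 Proofs of the propositions

#### 5.3.1 A deterministic estimate for the likelihood equations

This is the main step. Let $\nu$ have at least one good cell. Let $\ell_Q$ be the smallest value of $|z|=z_1+\dots+z_d$ among the $z\in\{0,1,2,\dots\}^d$ such that $Q-\sigma z$ is good, and let $G(Q)$ be a good cell realizing this minimum. Note that $\ell_Q\le dT$. Put

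$$m_Q=1+\sum_{Q'}e^{-\delta_0|Q-Q'|}\nu(Q'),\qquad A_Q=m_Q\,\Gamma_*^{\ell_Q}.$$

The constants $\delta_0>0$ and $\Gamma_*\ge2$ are chosen in the proof and depend only on $\varphi$ and $d$.

**Lemma 5.1.** *If $\nu$ has a good cell, then $h\mapsto\int e^hdP-\int h\,d\nu$ has a minimizer $h$ on $V_j$. There is $\eta\in(0,1]$, depending only on $\varphi$, $d$ and $B$, such that for every cell $O$,*

$$\int_Oe^h\,dP\le4m_O,\qquad\|h\|_O\le C\Big(\max_Q\big(A_Q-\eta|Q-O|\big)\Big)^{d+3}. \tag{5.2}$$

*Proof.* **Existence.** Suppose that $g\in V_j$ is nonpositive on the support of $P$ and that $\int g\,d\nu=0$. By Property 1(c), $g$ vanishes on a good cell. By Property 1(b), applied around the torus, it vanishes everywhere. Lemma 6.1 then provides the minimizer $h$ and the equations (6.1). We write $a_Q=\int_Q|h|\,dP$.

**Local mass.** We use positive exponential sums of translates, as in (Walter & Shen 1998). Let $g=\sum_ke^{-\delta_0|k-O|}\varphi_k\in V_j$. Since $\sum_k\varphi_k=1$, for small enough $\delta_0$ the function $g$ is within a factor two of $e^{-\delta_0|Q-O|}$ on each cell $Q$. Using $g$ in (6.1) gives the first inequality in (5.2).

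Let $x\in Q$ belong to the support of $P$. By Property 1(a), $h\ge h(x)-1$ on a dyadic subcube of $Q$ which contains $x$ and has side at least $c(1+a_Q)^{-1/\alpha}$. The $P$-measure of this cube is at least its volume. The mass bound thus yields $h(x)\le C+\log m_Q+C\log(1+a_Q)$. For any $\rho\ge1$ we have $\log(1+a_Q)\le a_Q/\rho+\log\rho$. As $\nu(Q)\le m_Q$, we obtain

$$\int_Qh_+\,d\nu\le Cm_Q\Big(\frac{a_Q}\rho+\log(e\,m_Q\rho)\Big)\qquad(\rho\ge1). \tag{5.3}$$

**Propagation.** Join $G(Q)$ to $Q$ by $\ell_Q$ steps of the form $\sigma e_i$. For each cell $Q'$ of this path,
$$\int_{Q'}h_+\,dP\le\int_{Q'}e^h\,dP\le4m_{Q'}\le4e^{\delta_0\ell_Q}m_Q .$$
Iterating Property 1(b) and using $4\ell\le4^\ell$ for integers $\ell\ge0$, we get

$$a_Q\le\Gamma_1^{\ell_Q}\big(a_{G(Q)}+m_Q\big),\qquad\Gamma_1=4e^{\delta_0}\Gamma. \tag{5.4}$$

We choose $\Gamma_*=2^{d+4}\Gamma_1$.

**Weighted estimate.** For $R\ge1$, put $\rho_Q=R+|Q-O|$ and $w_Q=\rho_Q^{-d-3}$. If $h=\sum c_k\varphi_k$, let $g=\sum w_kc_k\varphi_k\in V_j$. When $|k-Q|\le dL$ we have $|w_k-w_Q|\le Cw_Q/\rho_Q$. By Property 1(a), it follows that $|g-w_Qh|\le Cw_Qa_Q/\rho_Q$ on $Q$. Equation (6.1) and the mass bound give

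$$\sum_Qw_Q\Big(\int_Qhe^h\,dP-\int_Qh\,d\nu\Big)\le C\sum_Q\frac{w_Qm_Qa_Q}{\rho_Q}.$$

Since $xe^x\ge x_+-1$, the bracket is at least

$$\int_Qh_+\,dP+\int_Qh_-\,d\nu-1-\int_Qh_+\,d\nu .$$

The sum of the first two terms is always nonnegative. On a good cell it is at least $ca_Q$, by Property 1(c). Using (5.3) with $\rho=\rho_Q$, we find

$$\sum_{G\text{ good}}w_Ga_G\le C_1\sum_Qw_Qm_Q\Big(\frac{a_Q}{\rho_Q}+\log(e\,m_Q\rho_Q)\Big), \tag{5.5}$$

where $C_1\ge1$ does not depend on $R$.

**Choice of the radius.** Let $\eta=1/(2^{d+1}C_1)$ and
$$R=\max_Q\big(A_Q/\eta-|Q-O|\big)\ge1 .$$
Then $A_Q\le\eta\rho_Q$ for all $Q$. We also have $\rho_{G(Q)}\le\rho_Q+\ell_Q\le2^{\ell_Q}\rho_Q$, so $w_Q\le2^{(d+3)\ell_Q}w_{G(Q)}$. By (5.4) and the choice of $\Gamma_*$,

$$\frac{w_Qm_Qa_Q}{\rho_Q}\le\eta\,2^{-\ell_Q}w_{G(Q)}a_{G(Q)}+w_Qm_Q .$$

For a fixed good cell $G$, the sum of $2^{-\ell_Q}$ over the cells with $G(Q)=G$ is at most $\sum_{z}2^{-|z|}=2^d$. Hence the first terms contribute at most half of the left side of (5.5), and can be absorbed. Since $m_Q\le\rho_Q$,

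$$\sum_{G\text{ good}}w_Ga_G\le C\sum_Qw_Q\rho_Q^2=C\sum_Q\rho_Q^{-d-1}\le\frac CR .$$

Finally, $\ell_O$, $\Gamma_1^{\ell_O}$ and $m_O$ are all at most $A_O\le R$. Thus $w_{G(O)}\ge(2R)^{-d-3}$, and so $a_{G(O)}\le CR^{d+2}$. By (5.4), $a_O\le CR^{d+3}$, which proves (5.2). □

#### 5.3.2 Proof of Proposition 5.1

For $\nu=e^fP$ we have $\nu(Q+U_i)\ge2\theta$. All cells are good and $A_Q=m_Q\le C$. Lemma 5.1 gives the assertion on $\bar f$.

For $\nu=N/\lambda$, the same lemma gives existence on $\Omega_j$. The variables $N(Q+U_i)$ are independent and Poisson, with means at least $2\theta\lambda$. By Chernoff's bound, each of them is below $\theta\lambda$ with probability at most $e^{-\theta\lambda/4}$. So cells are good independently of each other, and

$$\mathbb P(Q\text{ is not good})\le e^{-\beta},\qquad\text{where } e^{-\beta}=1-(1-e^{-\theta\lambda/4})^p. \tag{5.6}$$

We have $\beta\ge(1-e^{-\theta\lambda/4})^p$ and $\beta\ge\theta\lambda/4-\log p$. Hence $\beta\ge c\min(\lambda,\lambda^p)$, and $\mathbb P(\Omega_j^c)\le e^{-\beta D}$. □

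#### 5.3.3 Proof of Proposition 5.2

Let $\xi_Q$ be the vector with coordinates $\lambda^{-1/2}Z(\varphi_{Q-l}\mathbb 1_Q)$, for $l\in\{0,\dots,L-1\}^d$, and let $\zeta_Q=1+|\xi_Q|$. These vectors are independent and centered. The cumulant of order $k\ge2$ of a coordinate is $\lambda^{1-k/2}\int_Q\varphi_{Q-l}^ke^fdP$. Every moment of $\zeta_Q$ is therefore bounded uniformly in $\lambda\ge\lambda_0$.

Let $\tilde\varphi_k$ be the periodized functions, and let $H$ be their Gram matrix in $L_2(\bar P)$. By Property 1(a) and Proposition 5.1, its spectrum lies in an interval $[c,C]$. Moreover $H_{kk'}=0$ when $|k-k'|>dL$. The series $H^{-1}=C^{-1}\sum_{i\ge0}(I-H/C)^i$ then shows that $|H^{-1}_{kk'}|\le Ce^{-c|k-k'|}$, as in (Demko, Moss & Smith 1984). The coefficient vector of $u$ is $\lambda^{-1}H^{-1}(Z(\tilde\varphi_k))_k$. Hence

$$\sqrt\lambda\,\|u\|_Q\le C\sum_{Q'}e^{-c|Q-Q'|}\zeta_{Q'}, \tag{5.7}$$

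and $\chi^2=\sum_z\sum_Q\xi_Q^\top M_{Q,z}\,\xi_{Q+z}$, where $z$ runs over $(\mathbb Z/T\mathbb Z)^d$ and the deterministic matrices $M_{Q,z}$ have norm at most $Ce^{-c|z|}$. We apply Lemma 6.2 with $k=3$ to each inner sum. Summing over $z$ gives $\|\chi^2-\mathbb E\chi^2\|_4\le C\sqrt D$.

The function $F=\sum_{k,k'}H^{-1}_{kk'}\tilde\varphi_k\tilde\varphi_{k'}$ satisfies $0\le F\le C$, $\int Fe^fdP=\mathbb E\chi^2$ and $\int F\,d\bar P=D$. Therefore $\mathbb E\chi^2\le CD$, and

$$|\mathbb E\chi^2-D|\le C\int|f-\bar f|\,dP\le CD\sqrt{K(f,\bar f)}=C\lambda^{-1/2}\sqrt{D\cdot tK(f,\bar f)}\le C\lambda^{-1/2}t\mathcal R_j .\qquad□$$

#### 5.3.4 Proof of Proposition 5.3

**The variable $\Xi$.** Take $\nu=N/\lambda$. Let $E_{Q,\ell}$ be the event that no cell $Q-\sigma z$ with $z\in\{0,1,\dots\}^d$ and $|z|<\ell$ is good. With $b=18d+48$, put

$$\Xi=\sum_Q\Big(\zeta_Q^b+\sum_{\ell=1}^{dT}\Gamma_*^{b\ell}\,\mathbb 1_{E_{Q,\ell}}\Big).$$

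For $\ell\le dT$, the vectors $z\in\{0,\dots,\lceil\ell/d\rceil-1\}^d$ have $|z|<\ell$ and give distinct cells. By (5.6), $\mathbb P(E_{Q,\ell})\le\exp(-\beta(\ell/d)^d)$. We apply Lemma 6.2 to the $\zeta_Q^b$ with $k=1$, and for each $\ell$ to the indicators with $k=(2\ell)^d$. This shows that $\mathbb E\Xi/D$ and $\|\Xi-\mathbb E\Xi\|_4/\sqrt D$ are both at most

$$C+C\sum_{\ell\ge1}\ell^{d/2}\,\Gamma_*^{b\ell}\exp\big(-\beta(\ell/d)^d/4\big).$$

If $d\ge2$, this is bounded uniformly in $\lambda\ge\lambda_0$, for any $\lambda_0>0$. If $d=1$, it is bounded as soon as $\beta\ge4b\log\Gamma_*+4$, which holds for $\lambda\ge C_\varphi e^B$. This is the only place where the two cases differ.

Work on $\Omega_j$, and put $u_Q=\|u\|_Q$ and $W_Q=m_Q+\|\Delta\|_Q+\sqrt\lambda\,u_Q\ge1$. By (5.2),

$$\sum_O\|\hat f\|_O^8\le C\sum_Q\sum_O\big(A_Q-\eta|Q-O|\big)_+^{8d+24}\le C\sum_QA_Q^{b/2}\le C\sum_Q\big(m_Q^b+\Gamma_*^{b\ell_Q}\big).$$

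Since $\sum_k\varphi_k=1$, we have $\nu(Q)\le C\zeta_Q$. So $m_Q$ also satisfies the bound (5.7). Young's convolution inequality now yields

$$\sum_QW_Q^8\le C\,\Xi. \tag{5.8}$$

**Linearization.** Put $g=\Delta-u$ and $g_Q=\|g\|_Q$, so that $u_Q,g_Q\le CW_Q$. By (5.1) and the definition of $u$,

$$\sum_QI_Q=0,\qquad\text{where } I_Q=\int_Qg\,(e^\Delta-1-u)\,d\bar P=\int_Qe^ug(e^g-1)\,d\bar P+\int_Qg\,\kappa(u)\,d\bar P .$$

The function $\omega(x)=x^2/(1+x)$ is convex and increasing on $[0,\infty)$, and $x(e^x-1)\ge\omega(|x|)$ for all real $x$. If $u_Q\le1$, Jensen's inequality and Property 1(a) give
$$I_Q\ge2c_1\omega(g_Q)-Cg_Qu_Q^2$$
for some $c_1>0$. Considering the cases $g_Q\le1$ and $g_Q>1$ separately, we deduce that $I_Q\ge c_1\omega(g_Q)-Cu_Q^4$ when $u_Q$ is below a small constant.

If $u_Q$ exceeds that constant, we use $\int_Qe^\Delta d\bar P\le4m_Q$, which gives $|I_Q|+\omega(g_Q)\le CW_Q^2$. In all cases, $I_Q\ge c_1\omega(g_Q)-CW_Q^2u_Q^4$. Summing, and using $u_Q\le\lambda^{-1/2}W_Q$, we get

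$$\sum_Q\omega(g_Q)\le C\lambda^{-2}\sum_QW_Q^6. \tag{5.9}$$

**Conclusion.** Let $\Phi(x)$ be either $\kappa(x)$ or $x(e^x-1)/2$. Then $\lambda\int\Phi(\Delta)\,d\bar P$ equals $tK(\bar f,\hat f)$ in the first case and $Z(\Delta)/2$ in the second. We claim that

$$\Big|\int_Q\big(\Phi(\Delta)-u^2/2\big)\,d\bar P\Big|\le C\big(\lambda^{-3/2}W_Q^8+\lambda^{1/2}\omega(g_Q)\big). \tag{5.10}$$

If $u_Q\le1$ and $g_Q\le1$, Taylor's formula bounds the left side by $C(u_Q^3+u_Qg_Q+g_Q^2)$. Then (5.10) follows from $u_Qg_Q\le\lambda^{-1/2}u_Q^2+\lambda^{1/2}g_Q^2$ and $g_Q^2\le2\omega(g_Q)$.

In the remaining cases, the mass bound shows that the left side is at most $CW_Q^2$. If $u_Q>1$, then $W_Q^2\le W_Q^2u_Q^3\le\lambda^{-3/2}W_Q^5$. If $g_Q>1$, then $\omega(g_Q)\ge1/2$, and we use $W_Q^2\le\lambda^{-3/2}W_Q^8+\lambda^{1/2}$. This proves (5.10).

We sum (5.10) over $Q$, multiply by $\lambda$, and apply (5.8) and (5.9). □

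### 5.4 Proof of the existence threshold given in Theorem 3.1

Part (i) is contained in Proposition 5.1.

**Part (ii).** Let $M$ be a large power of two, depending only on $\varphi$. Let $\rho=M/(2q)$ and assume $T\ge4M$. The probability that some arc of length $M$ contains at least $q$ points of $N$ is at most $D(e^B\lambda(M+2))^q$. We show that $\hat f$ does not exist when there is no such arc. If $N=0$, this follows from Lemma 6.1 with $h=-1$.

Otherwise, link consecutive observed points whose distance is less than $\rho$. Each resulting cluster has at most $q-1$ points and spans an interval $[x',x'']$. The enlarged intervals $[x'-\rho/2,x''+\rho/2]$ have disjoint interiors. Each has length less than $M/2$, and so lies in $[k,k+M]$ for some integer $k$.

Fix a cluster. By the definition of $q$, there is $g\in\mathcal E$ with $g\ge0$ and $\max g=1$ such that $G(x)=g((x-k)/M)$ vanishes on the cluster. By the refinement equation, $G$ is the restriction of an element of $\mathcal V$. By Lemma 2.1(i) and compactness, there is $c_0\in(0,1]$, depending only on $\varphi$, such that $g$ reaches at least $c_0$ on every closed subinterval of length $1/(16q)$. We can therefore choose

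$$y'\in[x'-\rho/4,\,x'-\rho/8],\qquad y''\in[x''+\rho/8,\,x''+\rho/4],\qquad G(y'),G(y'')\ge c_0 .$$

Do this for every cluster. Define a continuous periodic function $F$, equal to $G$ on each $[y',y'']$, equal to $1$ outside the enlarged intervals, and affine in between. For large $M$, its oscillation on any interval of length $2L$ is at most $CM^{-\alpha}$, with $C$ independent of $M$.

On each interval $[y'+L,y''-L]$ we have $\Pi F=G\ge0$, and this interval contains the cluster when $\rho\ge8L$. Elsewhere, (2.1) gives $\Pi F\ge c_0-CM^{-\alpha}>0$. Thus $\Pi F\in V_j$ is nonzero, nonnegative and vanishes at all observed points. Lemma 6.1 with $h=-\Pi F$ concludes.

**Part (iii).** By Lemma 2.1(iv), almost surely the fractional part of each coordinate of each observed point forms a pinning set. Let $h\in V_j$ be nonpositive and vanish at an observed point $x$. On the line through $x$ parallel to $e_1$, the function $h$ vanishes on a cell. By Property 1(b) for $d=1$, it vanishes on the whole line. The same argument applies to each line parallel to $e_2$ through a point of the first line, and so on. Hence $h=0$, and Lemma 6.1 gives existence. The case $N=0$ is as above. □

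### 5.5 Proofs of the lower bounds

**Proof of Proposition 4.1.** A tensor product B-spline is nonnegative, vanishes outside a block of $(k+1)^d$ cells, and is positive on a set of positive $P$-measure. If its block is empty, subtracting it from any $h$ strictly decreases $\gamma$, so there is no minimizer. The number of disjoint blocks is of order $D$, and they are independently empty with probability at least $D^{-1/2}$. □

**Proof of Theorem 4.1.** Given a point $X$, let $y=y(x)$ be the periodic distance from $x$ to $X$, and put

$$F_0(x)=e^{-y/M},\qquad F_1(x)=\begin{cases}y^2&\text{if }y\le M,\\ M^2e^{1-y/M}&\text{if }y>M.\end{cases}$$

Let $T>4M$. Since $r\ge3$, we have $\Pi F_1=F_1$ where $y\le M-L$. The function $\log F_1$ is $(4/M)$-Lipschitz where $y\ge M/2$, and $\log F_0$ is $(1/M)$-Lipschitz everywhere. By (2.1), we can fix $M\ge 4L$, depending only on $\varphi$, such that

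$$F_i/2\le\Pi F_i\le3F_i/2,\qquad i=0,1. \tag{5.11}$$

From now on, $c$ and $C$ may depend on the fixed number $\lambda$. Let $\ell=\lfloor\log D/(8e^B\lambda)\rfloor$. A block of $2\ell+1$ cells contains exactly one point, located in its central cell, with probability at least $cD^{-1/4}$. There are at least $cD/\log D$ disjoint blocks. So with probability tending to one there is such an isolated point $X$, the total count is at most $2e^Bt$, and $\hat f$ exists. We work on this event.

Put $\tau=(De^{-\ell/M})^{1/4}$, so that $\tau^4\le CD^{1-1/(8Me^B\lambda)}$. Choose $\lambda_1$ so small that $\tau^{-\alpha}\ge D^3$ for $\lambda\le\lambda_1$ and large $D$. We use $\Pi F_0$ and $\Pi F_1$ in (6.1). Since $F_0(X)=1$, $F_1(X)=0$, and all other points are at distance at least $\ell$ from $X$, (5.11) gives

$$\int F_0e^{\hat f}\,dx\ge\frac1{3\lambda},\qquad\int F_1e^{\hat f}\,dx\le C\tau^4 .$$

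As $F_1\ge\min(y^2,1)F_0$, it follows that $\int_{y\ge\tau}F_0e^{\hat f}dx\le C\tau^2$. For large $D$ there is thus a point with $y\le\tau$ and $e^{\hat f}\ge c/\tau$, and a point with $\tau\le y\le2\tau$ and $e^{\hat f}\le C\tau$. They are within distance $3\tau$, and the values of $\hat f$ at them differ by more than one.

By Property 1(a), some cell $Q$ satisfies $\int_Q|\hat f|\,dx\ge c\tau^{-\alpha}\ge cD^3$. Since $\kappa(x)\ge|x|-1$,

$$K(f,\hat f)\ge D^{-1}e^{-B}(cD^3-B-1)\ge D$$

for large $D$. □

## 6 Appendix

### 6.1 Proof of Lemma 2.1

(i) Let $h=\sum_{k=1-L}^0c_k\varphi(\cdot-k)$ vanish near $x_0\in(0,1)$. Let $h'$ and $h''$ be its parts to the left and to the right of $x_0$. Let $\mathcal V_i$ be the space of finite combinations of the $\varphi(2^i\cdot-k)$.

For large $i$, the translates whose support contains $x_0$ are orthogonal to $h$, so that $h',h''\in\mathcal V_i$. Suppose that $h',h''\in\mathcal V_{i+1}$ with $i\ge0$. We show that they belong to $\mathcal V_i$. This is clear if one of them is zero. Otherwise, let $k'$ be the largest index occurring in $h'$ and $k''$ the smallest occurring in $h''$. The support of $h'$ ends at $2^{-i-1}(k'+L)$ and that of $h''$ starts at $2^{-i-1}k''$, so $k''-k'>L$.

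A wavelet of level $i$ involves only $L+1$ consecutive indices, and is therefore orthogonal to $h'$ or to $h''$. It is orthogonal to their sum, hence to both. As they have compact support, $h',h''\in\mathcal V_i$.

By induction, $h',h''\in\mathcal V_0$. Their supports have diameter less than $L$, whereas the support of a nonzero element of $\mathcal V_0$ has diameter at least $L$. So $h=0$, and the $c_k$ vanish by orthonormality.

(ii) Since $L>1$, orthogonality gives
$$\int_0^1\varphi(x)\varphi(x+L-1)\,dx=0 .$$
By (i), both factors have closed, nowhere dense zero sets in $[0,1]$. Their product is thus continuous and not identically zero. If neither factor changed sign, the integral would not vanish.

(iii) If $2k<r$, then $\prod_{i=1}^k(x-x_i)^2\in\mathcal E$. This gives the lower bound.

For the upper bound we use Radon's argument. By (i), $\dim\mathcal E=L$ and the nonzero elements of $\mathcal E$ have nowhere dense zero sets. We can therefore choose successively $L+1$ points $x_i$ such that any $L$ of the evaluations at these points are linearly independent on $\mathcal E$. There is a relation $\sum_ib_ig(x_i)=0$, valid for all $g\in\mathcal E$, in which no $b_i$ is zero. After a change of sign, at most $(L+1)/2$ of the $b_i$ are positive. A nonnegative $g$ vanishing at the corresponding points vanishes at all the $x_i$, and is zero.

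(iv) Here $a=a_3=(1-\sqrt3)/4\in(-1/2,0)$ and $\varphi(2)\ne0$. The function $g(x)=\varphi(x+2)/\varphi(2)$ satisfies $g((1+x)/2)=ag(x)$ on $[0,1]$. Its values at $0,\frac12,\frac34,1$ are thus $1,a,a^2,0$. Hence $1,x,g$ is a basis of $\mathcal E$, and each $h\in\mathcal E$ is determined by its values at $0,\frac12,1$. Checking on this basis, we find

$$h(\tfrac34)=-\tfrac a2\,h(0)+(\tfrac12+a)\,h(\tfrac12)+\tfrac{1-a}2\,h(1)\qquad(h\in\mathcal E).$$

The three coefficients are positive, so $\{3/4\}$ is pinning.

The set of $x$ for which $\{x\}$ is not pinning is closed, by compactness of the unit sphere of $\mathcal E$. By the refinement equation and (i), it is mapped into itself by $x\mapsto2x\bmod1$, apart from dyadic points. It misses an open interval, and almost every orbit of this map is dense. It therefore has measure zero. □

### 6.2 Proof of Property 1

By Lemma 2.1(i), the $L^d$ functions $\varphi_{Q-l}$ are linearly independent on $Q$. Equivalence of norms gives (a) for the Lebesgue measure, together with the Hölder bound. Replacing the Lebesgue measure by $P$ changes the integrals of $|h|$ and $h_+$ over $Q$ by at most $C2^{-\alpha s_0}\|h\|_Q$. This proves (a) for large $s_0$.

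For (b), first let $d=1$. Suppose that $\varphi$ takes both signs on $[0,1]$, and take $\sigma=1$. For large $s_0$, the $P$-integrals of $\varphi_+$ and $\varphi_-$ over $[0,1)$ are both at least some $c>0$. On the cell $Q+1$,
$$|h-c_{Q+1}\varphi_{Q+1}|\le C\max_{0\le l<L}|c_{Q-l}|\le C\int_Q|h|\,dP .$$
Whatever the sign of $c_{Q+1}$, it follows that

$$c\,|c_{Q+1}|\le\int_{Q+1}(c_{Q+1}\varphi_{Q+1})_+\,dP\le\int_{Q+1}h_+\,dP+C\int_Q|h|\,dP ,$$

which gives (b). Otherwise, by Lemma 2.1(ii), $\varphi$ takes both signs on $[L-1,L]$. We then take $\sigma=-1$ and argue in the same way with $c_{Q-L}$ on the cell $Q-1$. For $d\ge2$, we apply the one-dimensional inequality on each line parallel to $e_i$ and integrate over the other coordinates.

For (c), we may take $Q=[0,1)^d$. Let $X$ be a pinning set with $q$ points. If $h\le0$ on $[0,1]^d$ and $h=0$ on $X^d$, then the pinning property, applied to one coordinate after another, shows that $h=0$ on $[0,1]^d$. By compactness and homogeneity,

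$$\int_Qh_+\,dx+\sum_{x\in X^d}h_-(x)\ge2c\,\|h\|_Q .$$

Choose small disjoint dyadic cubes $U_i$ whose closures contain the points of $X^d$, and then take $s_0$ large. By the Hölder bound, replacing $dx$ by $P$ and the point values by the infima over the $U_i$ costs at most $c\|h\|_Q$. □

### 6.3 Technical lemmas

The first lemma is the classical existence criterion of (Haberman 1974), in our notation.

**Lemma 6.1.** *Let $j\le J-s_0$, and let $\nu$ be a finite measure carried by the support of $P$. The function $h\mapsto\int e^hdP-\int h\,d\nu$ has a minimizer on $V_j$ if and only if there is no nonzero $h\in V_j$ with $h\le0$ on the support of $P$ and $\int h\,d\nu=0$. The minimizer $h$ is then unique and satisfies*

$$\int ge^h\,dP=\int g\,d\nu\qquad(g\in V_j). \tag{6.1}$$

*Proof.* By Property 1(a), the function is strictly convex. If a nonzero $h$ as described exists, adding it to any element of $V_j$ strictly decreases the function.

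If none exists, then for each $h\ne0$, either $h>0$ on a set of positive $P$-measure or $\int h\,d\nu<0$. The function therefore tends to infinity along every ray from the origin. Being convex, it has bounded sublevel sets and attains its minimum. Differentiation gives (6.1). □

**Lemma 6.2.** *For each cell $Q$, let $X_Q$ be a function of the restriction of $N$ to a nonempty set $S_Q$ of cells. Suppose that each $S_Q$ meets $S_{Q'}$ for at most $k$ indices $Q'$. Then, for an absolute constant $C$,*

$$\Big\|\sum_Q(X_Q-\mathbb EX_Q)\Big\|_4\le C\sqrt{kD}\,\max_Q\|X_Q\|_4 .$$

*Proof.* Greedy colouring divides the cells into at most $k$ classes, within each of which the sets $S_Q$ are disjoint and the $X_Q$ are independent. Expanding the fourth power bounds the norm of the centered sum over a class of size $n_i$ by $C\sqrt{n_i}\max_Q\|X_Q\|_4$. It remains to note that $\sum_i\sqrt{n_i}\le\sqrt{kD}$. □
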